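\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}

\title{Polyak's convexity theorem and its extension:\\ a short direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Xia showed that finitely many quadratic forms on $\R^n$, $n\ge3$, have
a convex joint numerical range if they lie in the span of three forms having a
positive definite linear combination. Their proof rests on Polyak's theorem,
which rests on Brickman's. We prove the result from scratch by solving two
linear equations and one quadratic equation, and applying the intermediate
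value theorem once. No diagonalization, classification of quadrics or homotopy
argument is needed. The theorems of Polyak, Brickman and Dines follow as
corollaries.
\end{abstract}

\section{Introduction}

In 1941, Dines \cite{Dines} proved that a pair of real quadratic forms maps
$\R^n$ onto a convex set. Twenty years later, Brickman \cite{Brickman} showed
that the image of the unit sphere is also convex when $n\ge3$. From this, Polyak
\cite{Polyak} deduced in 1998 that three forms with a positive definite linear
combination map $\R^n$, $n\ge 3$, onto a closed convex cone. In 2021, Song and
Xia \cite{SongXia} took linear images of that cone and obtained convexity for
any number of forms in the span of the three. This is the main theorem of their
paper, and it yields their extensions of Yuan's lemma \cite{Yuan} and of the
S-lemma \cite{Yakubovich}.

The difficulty in this chain lies in Brickman's theorem. The proofs of it that
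we know are of three kinds. The first kind uses the topology of spheres or
projective spaces. For example, one contracts a great circle to a point and
follows the ellipse that is its image, see \cite{BenTal,Binding}, or one invokes
Barvinok's rank bound \cite{Barvinok}. The second kind goes back to Hausdorff
\cite{Hausdorff}. One joins two points inside the zero set of one form and
applies the intermediate value theorem to another form. Over the reals this
requires the connectedness properties of quadrics in $\R^3$, as in the proofs of
P\'epin (see \cite{Polik}) and Mart\'inez-Legaz \cite{Martinez}. The third kind
finds a common zero of two forms by elimination. Damm and Fa{\ss}bender
\cite{Damm} reduce the problem to a quartic equation and treat the degenerate
cases separately. The rank-one decomposition of Ai and Zhang \cite{AiZhang} is
based on a related computation.

Our proof is closest to the last two kinds, and it keeps Hausdorff's strategy.
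The problem reduces to two forms $F,G$ and two vectors $u,v$, where $G$ vanishes
at $u$ and $v$, and $F$ takes opposite signs there. The usual route runs from
$u$ to $\pm v$ inside the quadric $G=0$, which can degenerate in several ways.
\emph{We move inside the quadric $F=0$ instead.} The sign condition on $F$ lets
a single formula give a suitable path in every case, and $G$ has a zero along
that path. We also work directly with the three given forms, so the passage
through the unit sphere disappears. The theorems below are known. Our
contribution is this short proof, which we have not seen elsewhere, although we
could not consult every earlier proof in the original.

Section~2 contains the complete proof. Section~3 recovers the classical
convexity theorems, and Section~4 concludes.

\medskip\noindent
{\bf Notations.} We write $\Sn$ for the real symmetric $n\times n$ matrices, $I$
for the identity matrix, and $A\succ0$ when $A$ is positive definite. A cone is
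a set closed under multiplication by nonnegative scalars. A cone $K$ is acute if
$K\cap(-K)=\{0\}$.

\section{Extended Polyak's theorem}

We use the terminology of \cite{SongXia}.

\begin{definition}
Matrices $B_1,\dots,B_m$ are \emph{generated} by $A_1,\dots,A_k$ if each $B_i$
is a real linear combination of $A_1,\dots,A_k$.
\end{definition}

\begin{theorem}[{Song and Xia \cite[Theorem 2]{SongXia}}]\label{th:main}
Let $n\ge3$ and $m\ge1$. Let $B_1,\dots,B_m$ be generated by
$A_1,A_2,A_3\in\Sn$, where $s_1A_1+s_2A_2+s_3A_3\succ0$ for some $s\in\R^3$.
Then
\[
\Omega=\{(x^TB_1x,\dots,x^TB_mx):\ x\in\R^n\}
\]
is a convex cone.
\end{theorem}

The key step is to construct a common zero of two forms.

\begin{lemma}\label{le:zero}
Let $n\ge3$. Suppose that $F,G\in\Sn$ and $u,v\in\R^n$ satisfy
\[
u^TFu=1,\qquad v^TFv=-1,\qquad u^TGu=v^TGv=0.
\]
Then $x^TFx=x^TGx=0$ for some $x\ne0$.
\end{lemma}

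\begin{proof}
Since $n\ge3$, there is $w\ne0$ with $u^TFw=v^TFw=0$. Replacing $(F,u,v)$ by
$(-F,v,u)$ if necessary, we may assume that $\gamma:=-w^TFw\ge0$. Put
$\beta=u^TFv$. For $t\in[-1,1]$, define the continuous functions
\begin{equation}\label{eq:path}
r(t)=-\beta t+\sqrt{\beta^2t^2+t^2+\gamma(1-t^2)^2}\ \ge0,
\qquad x(t)=r(t)u+tv+(1-t^2)w.
\end{equation}
By the quadratic formula,
\[
x(t)^TFx(t)=r(t)^2+2\beta t\,r(t)-t^2-\gamma(1-t^2)^2=0 .
\]
The path avoids the origin. Indeed, $(r(t)u-tv)^TFx(t)=r(t)^2+t^2$, so $x(t)=0$
would force $r(t)=t=0$, in which case $x(t)=w\neq0$. Finally,
\[
x(1)^TGx(1)=2r(1)\,u^TGv,\qquad x(-1)^TGx(-1)=-2r(-1)\,u^TGv .
\]
The product of these two numbers is nonpositive. By the intermediate value
theorem, $x(t)^TGx(t)=0$ for some $t\in[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By homogeneity, $\Omega$ is a cone, so we must show that it is closed under
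addition. Let $q(x)=(x^TA_1x,\,x^TA_2x,\,x^TA_3x)^T$. Fix $u,v\in\R^n$ and put
$y=q(u)+q(v)$. It suffices to find $z$ with $q(z)=y$, for then
$z^TBz=u^TBu+v^TBv$ for every linear combination $B$ of $A_1,A_2,A_3$.

We may assume $u\ne0$, since otherwise $z=v$ works. As $s^Tq(x)>0$ for all
$x\ne0$, we have $s^Ty>0$. It is now enough to find $x\ne0$ and $\lambda\in\R$
with
\begin{equation}\label{eq:line}
q(x)=\lambda y,
\end{equation}
because then $\lambda=s^Tq(x)/s^Ty>0$ and we can take $z=x/\sqrt\lambda$.

If $q(u)$ is a multiple of $y$, take $x=u$. Otherwise, extend $y,q(u)$ to a
basis $y,q(u),c$ of $\R^3$. The coordinates of $q(x)$ in this basis are
quadratic forms in $x$, say
\[
q(x)=(x^TEx)\,y+(x^TFx)\,q(u)+(x^TGx)\,c,\qquad E,F,G\in\Sn .
\]
The coordinates of $q(u)$ are $(0,1,0)$, and those of $q(v)=y-q(u)$ are
$(1,-1,0)$. Hence Lemma~\ref{le:zero} gives $x\ne0$ with $x^TFx=x^TGx=0$, and
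this $x$ satisfies \eqref{eq:line}.
\end{proof}

\begin{remark}
The statement of Lemma~\ref{le:zero} is classical. It also follows from the
theorem of Finsler \cite{Finsler} and Calabi \cite{Calabi} that two forms on
$\R^n$, $n\ge3$, with no common nontrivial zero have a positive definite linear
combination. Reducing convexity to a common zero is standard too, see
\cite[Section 2.2]{Damm}. The endpoints $x(\pm1)$ come from the two roots, of
opposite signs, of the polynomial $r\mapsto(ru+v)^TF(ru+v)$. This device is
familiar from the rank-one decomposition of Sturm and Zhang \cite{Sturm}.
\end{remark}

\begin{remark}
The choice of quadric is what removes the case analysis. On the
three-dimensional space spanned by $u,v,w$, the zero set of $G$ may be an
elliptic cone, two planes, one plane or the whole space. If it is two planes,
$u$ and $v$ may or may not lie on the same one. In contrast, $F$ is
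automatically nondegenerate and indefinite on the span of $u$ and $v$. Its zero
set is therefore an elliptic cone ($\gamma>0$) or two planes ($\gamma=0$), and
\eqref{eq:path} covers both, since it involves no division. For comparison, the
constructive proof of \cite[Proposition 5(a)]{Damm} first brings the form in the
role of $G$ to zero diagonal and then solves its equation for one variable. It
needs three cases, and the last of them splits again.
\end{remark}

\begin{remark}
The hypothesis $n\ge3$ is used only to choose $w$. It cannot be dropped: the
forms $x_1^2-x_2^2$, $2x_1x_2$, $x_1^2+x_2^2$ map $\R^2$ onto the surface of a
circular cone. The proof uses neither an inner product nor compactness. With
symmetric bilinear forms in place of matrices, it holds unchanged in any real
vector space of dimension at least three. In particular, it gives the
infinite-dimensional version of Polyak's theorem due to Contino, Fongi and Muro
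\cite[Theorem 2.10]{Contino}.
\end{remark}

\section{Classical convexity theorems and applications}

Section~2 uses none of the earlier convexity theorems, so we may deduce them
from it. In what follows, $A_1,A_2,A_3\in\Sn$.

\begin{corollary}[Polyak's theorem \cite{Polyak}]
If $n\ge3$ and $s_1A_1+s_2A_2+s_3A_3\succ0$ for some $s\in\R^3$, then
$\{(x^TA_1x,x^TA_2x,x^TA_3x):x\in\R^n\}$ is an acute closed convex cone.
\end{corollary}

\begin{proof}
This set is $q(\R^n)$, which is a convex cone by Theorem~\ref{th:main} with
$B_i=A_i$. There is $\varepsilon>0$ such that $s^Tq(x)\ge\varepsilon x^Tx$ for
all $x$. Thus $s^Ty>0$ for every nonzero $y\in q(\R^n)$, so the cone is acute.
If $q(x^k)\to y$, the same inequality shows that $(x^k)$ is bounded, and any
cluster point $x$ satisfies $q(x)=y$. So the cone is closed.
\end{proof}

\begin{corollary}[Brickman's theorem \cite{Brickman}]
If $n\ge3$, then $\{(x^TA_1x,x^TA_2x):x^Tx=1\}$ is convex.
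\end{corollary}

\begin{proof}
Take $A_3=I$ and intersect the convex set $q(\R^n)$ with the plane $y_3=1$.
\end{proof}

\begin{corollary}[Dines's theorem \cite{Dines}]
For every $n\ge1$, the set $\{(x^TA_1x,x^TA_2x):x\in\R^n\}$ is convex.
\end{corollary}

\begin{proof}
As in \cite{SongXia}, border $A_1$ and $A_2$ with zeros so that $n\ge3$. This
does not change the set. Then apply Theorem~\ref{th:main} with $A_3=I$, $m=2$,
$B_1=A_1$ and $B_2=A_2$.
\end{proof}

\begin{remark}
Song and Xia \cite[Sections 3 and 4]{SongXia} derive their extensions of Yuan's
lemma and the S-lemma from Theorem~\ref{th:main} and the separation theorem for
convex sets. Those results therefore need no further input from \cite{Brickman}
or \cite{Polyak} either.
\end{remark}

\section{Conclusion}

We have proved the extended Polyak theorem, under its original hypotheses, from
the quadratic formula and the intermediate value theorem. The simplification
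comes from following the zero set of the form that separates the two given
vectors, where the single path \eqref{eq:path} is always available. The argument
is also constructive: writing $q(u)+q(v)$ as $q(z)$ comes down to finding a zero
of one explicit continuous function on $[-1,1]$.

\end{document}
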